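# A Note on Degeneracy and the Relative Error of Polynomial Kernel SVMs for Log-Concave Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Support Vector Machine (SVM) is degenerate when its optimal weight vector is zero. We determine how much accuracy complete or partial degeneracy can cost when the kernel is polynomial of degree $k$ and each of the two classes is log-concave. In $\mathbb R^n$, once $\log k$ exceeds a constant times $n^5$, the large-sample error of the SVM is at most $1+O(n^9/\log^2k)$ *times* the Bayes error. This holds however small the Bayes error is and however much the classes differ in size or shape. In any dimension, if the threshold is reset to minimize training error, the same statement holds with $m$ in place of $n$ against the best classifier that uses $m$ linear features. In particular, for large $k$ the error is within a factor $1+O(1/\log^2k)$ of that of the best hyperplane. We show that the order $1/\log^2k$ cannot be improved. Finally, we construct log-concave classes with Bayes error at most $\exp(-cn/\log^3k)$ whose large samples are almost surely degenerate. The degree needed to guarantee twice the Bayes error for all log-concave classes in $\mathbb R^n$ is therefore $\exp(n^{\Theta(1)})$.

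## 1 Introduction

Let $(x_1,y_1),\dots,(x_l,y_l)$ be independent examples from a distribution on $\mathbb R^n\times\{-1,1\}$, and let $\Phi$ be the feature map of the kernel $(1+x\cdot x')^k$. For a penalty $C>0$, the SVM of Cortes and Vapnik [4] solves

$$\text{(P)}\qquad \min_{\mathbf w,b}\ \tfrac12\|\mathbf w\|^2+C\sum_{i=1}^l\big(1-y_if(x_i)\big)^+,\qquad f(x)=\mathbf w\cdot\Phi(x)+b,$$

and classifies by the sign of $f$. Here $t^\pm=\max(\pm t,0)$ and $\operatorname{sign}0=1$. As $\mathbf w$ and $b$ vary, $f$ runs over all polynomials of degree at most $k$.

Rifkin, Pontil and Verri [11] call (P) *degenerate* if its solution has $\mathbf w=\mathbf 0$. Suppose class $-1$ is the smaller class. Their Theorem 7(a), read in feature space, says that (P) is degenerate exactly when there are multipliers $\omega_i\in[0,1]$ with

$$\sum_{y_i=1}\omega_i\,q(x_i)=\sum_{y_i=-1}q(x_i)\quad\text{for every polynomial $q$ of degree at most }k. \tag{1}$$

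They observe that a constant answer is reasonable if the classes overlap heavily, and unreasonable if it is caused by an outlier. This leaves a basic question. If each class is a single cluster without outliers, must degeneracy be explained by overlap? More generally, must the *errors* of the SVM be explained by overlap? We take a cluster to mean a log-concave distribution. Examples are Gaussians, uniform distributions on convex bodies, and their restrictions to convex sets.

SVMs with universal kernels are consistent [12, 13], but consistency concerns one distribution at a time and does not bound the ratio of the error to the optimal error uniformly. For arbitrary distributions, that ratio is unbounded for linear and kernel methods [2, 6]. For log-concave inputs with arbitrary labels, polynomial regression comes within an *additive* constant of the best halfspace [9], or of the best function of a few halfspaces [10]. Such a bound says little when the optimal error is small. Multiplicative guarantees have been obtained by specially designed algorithms. These give factors that are constant or polylogarithmic for log-concave inputs [1, 7, 14], and a factor $1+\varepsilon$ for uniform inputs on the sphere [5]. Those results allow arbitrary labels but constrain the input distribution as a whole, so their assumptions neither contain ours nor follow from ours. We know of no earlier result placing an SVM with a fixed kernel within a factor $1+\varepsilon$ of the Bayes error, or of the best hyperplane, for all log-concave classes.

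In this paper we prove such a result and find its exact dependence on $k$. The large-sample error of the SVM is controlled by the mass of the largest part of the data that satisfies (1). For log-concave classes in a fixed dimension and large $k$, we show that this mass exceeds the Bayes error by a factor of at most $1+O(1/\log^2k)$. Degenerate problems show that this order is attained.

Several tools are borrowed. The duality between polynomial approximation and moment matching is used as in [10]. The random threshold in Lemma 3 comes from [9], and the second bound of that lemma is a form of Zhang's inequality [13]. The scale $1/\log k$ is familiar from approximation with the weight $e^{-|x|}$ [8], which is studied in [3] by complex analysis in a strip.

Throughout, $c$ denotes a positive absolute constant that may change between occurrences. The constants in $O(\cdot)$ and $\lesssim$ are also absolute.

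## 2 Degenerate Pairs

Let $\mu_\pm(A)$ be the probability that $x\in A$ and $y=\pm1$. The total masses $\pi_\pm>0$ of these measures are the class priors. We assume that $\mu_\pm$ have finite moments. The classes are *log-concave* if both $\mu_\pm/\pi_\pm$ are log-concave probability measures. We use the standard facts that log-concavity is preserved by products, affine images and convolutions.

The Bayes error $\beta=\beta(\mu_+,\mu_-)$ is the mass of the measure $\min(\mu_+,\mu_-)$. Let $\beta_m$ be the infimum of the error over all classifiers $h(Ax)$, with $A:\mathbb R^n\to\mathbb R^m$ linear and $h$ measurable. Then $\beta_n=\beta$, and $\beta_1$ is at most the error of any hyperplane.

**Definition 1** *A* **degenerate pair** *of degree $k$ consists of measures $\nu_+\le\mu_+$ and $\nu_-\le\mu_-$ such that $\int q\,d\nu_+=\int q\,d\nu_-$ for every polynomial $q$ of degree at most $k$. Its* **mass** *is the common total mass of $\nu_+$ and $\nu_-$. The supremum of these masses is denoted by $s_k$.*

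Taking $\nu_\pm=\min(\mu_+,\mu_-)$ shows that $s_k\ge\beta$. Also $s_k\le\min(\pi_+,\pi_-)$, and equality here is the population form of (1).

**Lemma 2** *The infimum of $\mathbb E(1-yf(x))^+$ over polynomials $f$ of degree at most $k$ is $2s_k$.*

PROOF: The expectation is the maximum of

$$\int\omega_+(1-f)\,d\mu_++\int\omega_-(1+f)\,d\mu_-$$

over measurable $\omega_\pm$ with values in $[0,1]$. These functions form a convex weak\* compact set, and the expression is affine and continuous in $f$ and in $(\omega_+,\omega_-)$. By the minimax theorem we may take the infimum over $f$ first. It is $-\infty$ unless $\omega_\pm\mu_\pm$ is a degenerate pair, and then it is twice the mass of the pair. $\square$

Let $f_l$ solve (P) for the first $l$ examples, with $C$ and $k$ fixed. Let $E_l$ be the true error of $\operatorname{sign}f_l$. Let $E_l'$ be the true error of $\operatorname{sign}(f_l-t)$, where $t$ is chosen to minimize the number of training errors.

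**Lemma 3** *Almost surely, $\limsup E_l'\le s_k$ and $\limsup E_l\le2s_k-\beta$.*

PROOF: Compare $f_l$ in (P) with a fixed polynomial and divide by $Cl$. The law of large numbers and Lemma 2 give

$$\limsup\frac1l\sum_i(1-y_if_l(x_i))^+\le2s_k .$$

If $t$ is uniform on $[-1,1]$, then $\operatorname{sign}(f_l-t)$ misclassifies $(x,y)$ with probability at most $\frac12(1-yf_l(x))^+$. So its training error, averaged over $t$, has upper limit at most $s_k$. Signs of polynomials of degree at most $k$ form a class of finite VC dimension, on which training errors converge uniformly to true errors. This proves the first claim. It also shows that the true error averaged over $t$, call it $\bar E_l$, has upper limit at most $s_k$.

The error of a classifier exceeds $\beta$ by the $|\mu_+-\mu_-|$-measure of the set where it disagrees with the Bayes rule. Wherever $\operatorname{sign}f_l$ disagrees, so does $\operatorname{sign}(f_l-t)$ for at least half of the values of $t$. Hence $E_l-\beta\le2(\bar E_l-\beta)$. $\square$

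We next show that log-concave classes can be degenerate for every degree, even when they are easy to distinguish. We start on the line.

**Lemma 4** *For every sufficiently large even $N$ there are positive log-concave probability densities $p_\pm$ on $\mathbb R$ whose moments of order less than $N$ agree, and which satisfy*

$$\int_0^\infty(p_+-p_-)\ge\frac c{\log^2N},\qquad\int\sqrt{p_+p_-}\le1-\frac c{\log^3N}.$$

PROOF: Fix a real even function $\chi$ with $\chi(0)=1$ whose Fourier transform is smooth and supported in $1\le|\xi|\le2$. Put $\varphi=-\chi'$, $T=32\log N$, and

$$d_0(x)=T^{-1}\varphi(Tx)e^{-x^2/2},\qquad \hat d(\xi)=\tanh^N(\xi/8)\,\hat d_0(\xi).$$

The second formula defines a real function $d$. We first show that $r=d-d_0$ is small.

The transform $\hat d_0$ is the convolution of $T^{-2}\hat\varphi(\cdot/T)$ with a Gaussian. In the strip $|\operatorname{Im}\xi|\le4$ it is therefore $O(1)$, and it is $O(e^{-T^2/8})$ where $|\operatorname{Re}\xi|\le T/2$. In the same strip $|\tanh(\xi/8)|\le1$, so

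$$|1-\tanh^N(\xi/8)|\le \tfrac N2|1-\tanh^2(\xi/8)|\lesssim Ne^{-|\operatorname{Re}\xi|/4}.$$

Treating $|\operatorname{Re}\xi|\le T/2$ and $|\operatorname{Re}\xi|>T/2$ separately gives $|\hat r(\xi)|\lesssim N^{-1}e^{-|\operatorname{Re}\xi|/8}$ throughout the strip. Moving the inversion integral to $\operatorname{Im}\xi=\pm4$ yields

$$|r|+|r'|+|r''|\lesssim N^{-1}e^{-4|x|}. \tag{2}$$

Since $\hat d$ vanishes to order $N$ at the origin, the moments of $d$ of order less than $N$ are zero. For large $N$, (2) and the substitution $u=Tx$ give

$$\int_0^\infty d\ge cT^{-2},\qquad\int d^2\ge cT^{-3}. \tag{3}$$

Now let $U(x)=\sqrt{x^2+T^{-2}}$ and $p_0=e^{-U}$. Then $e^{-|x|-1}\le p_0\le e^{-|x|}$, $|U'|\le1$, and $U''=T(1+T^2x^2)^{-3/2}$. The rapid decay of $\varphi$ and its derivatives, together with (2), gives

$$|d|\lesssim p_0,\qquad|d|+|d'|+|d''|\lesssim p_0U''.$$

Choose an absolute $\delta>0$ so that $h=\pm\delta d$ satisfies both bounds with constant $1/6$. Then $p=p_0+h$ is positive, and

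$$pp''-p'^2=-p_0^2U''+hp_0''+ph''-2p_0'h'-h'^2.$$

Since $|p_0''|\le(1+U'')p_0$, each of the three middle terms is at most $p_0^2U''/3$. Thus $p$ is log-concave.

Set $p_\pm=(p_0\pm\delta d)/\int p_0$. The first inequality of the lemma follows from (3). So does the second, because $p_\pm\lesssim1$ implies $\int(\sqrt{p_+}-\sqrt{p_-})^2\ge c\int d^2$. $\square$

**Theorem 5** *For all $k\ge2$ and $n\ge1$ there are log-concave classes in $\mathbb R^n$ with the following properties.*

*a. Almost surely, for all large $l$, (P) is degenerate for every $C$ and every degree up to $k$.*

*b. Each constant classifier has error at least $1/4$, and at least $1+c/\log^2k$ times the error of some hyperplane.*

*c. The Bayes error is at most $\exp(-cn/\log^3k)$.*

PROOF: Let $N$ be the least even integer exceeding both $k$ and a large absolute constant. Give class $\pm1$ the prior $(1\pm1/N)/2$ and independent coordinates with density $p_\pm$. The two class distributions have the same moments up to degree $k$.

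(a) Let $\Psi(x)$ be the vector of monomials of degree at most $k$. We look for multipliers of the form

$$\omega_i=\pi_-/\pi_++\theta\cdot\Psi(x_i)\,\mathbf 1\{|x_i|\le1\}.$$

After division by $l$, condition (1) is a linear system for $\theta$. By the law of large numbers, its matrix tends to a positive definite matrix and its right side tends to zero. So it is eventually solvable, with $\theta\to0$. Because $0<\pi_-/\pi_+<1$, all the $\omega_i$ eventually lie in $[0,1]$. The same multipliers work for lower degrees.

(b) A constant classifier has error at least $(1-1/N)/2$. The sign of the first coordinate has error at most $(1+1/N)(1-c/\log^2N)/2$.

(c) The minimum of two densities is at most their geometric mean, so $\beta\le(\int\sqrt{p_+p_-})^n$. $\square$

## 3 The Largest Degenerate Pair

We now show that, for a fixed number of features, the loss in Theorem 5(b) is the worst possible up to a constant. This is our main result. Its proof is given in Appendix A.

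**Theorem 6** *There is an absolute constant $K$ with the following property. Let $\mu_\pm$ be finite log-concave measures on $\mathbb R^m$, and let $\log k\ge Km^5$. Then every degenerate pair of degree $k$ has mass at most*

$$\Big(1+\frac{Km^9}{\log^2k}\Big)\,\beta(\mu_+,\mu_-).$$

There are two difficulties. First, the classes may be arbitrarily larger than their overlap, and the measures $\nu_\pm$ need not be log-concave. Nothing obvious prevents $\nu_\pm$ from matching their moments by means of small masses far from the overlap, as an outlier does in [11]. We rule this out by separating two convex functions and comparing odd moments.

Second, $k$ moments determine a distribution with exponential tails only down to the scale $1/\log k$. At a sharp edge of a class, this would lose a factor $1+O(1/\log k)$. But a sharp edge forces a light tail on one side, and this gives finer resolution in that direction. In suitable coordinates the first-order loss then cancels.

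**Theorem 7** *Let the classes be log-concave in $\mathbb R^n$, with any priors. Fix $C>0$, $m\le n$, and $k$ with $\log k\ge Km^5$. Put $\varepsilon=Km^9/\log^2k$. Then $s_k\le(1+\varepsilon)\beta_m$, and the following hold almost surely.*

*a. With the threshold reset to minimize training error, $\limsup E_l'\le(1+\varepsilon)\beta_m$.*

*b. If $\beta_m=\beta$, and in particular if $m=n$, the unmodified SVM satisfies $\limsup E_l\le(1+2\varepsilon)\beta$.*

PROOF: A linear map to $\mathbb R^m$ takes log-concave measures to log-concave measures, and degenerate pairs to degenerate pairs of the same mass. Apply Theorem 6 to the images and take the infimum over the map. Then apply Lemma 3. $\square$

This answers our opening question. If the population problem is degenerate, then $s_k$ is the error of always choosing the larger class. Under the hypotheses of Theorem 7, no classifier based on $m$ linear features improves on that choice by more than a factor $1+\varepsilon$. For $m=1$ the factor is $1+K/\log^2k$, whatever the dimension.

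**Corollary 8** *Let $k(n,\delta)$ be the least degree for which $\limsup E_l\le(1+\delta)\beta$ almost surely, for all log-concave classes in $\mathbb R^n$. For fixed $n$, $\log k(n,\delta)$ has order $\delta^{-1/2}$ as $\delta\to0$. For large $n$,*

$$n^{1/3}\lesssim\log k(n,1)\lesssim n^5.$$

PROOF: The upper bounds follow from Theorem 7(b). In Theorem 5 the SVM is eventually constant, so parts (b) and (c) give the lower bounds. $\square$

## 4 Mixtures and Further Remarks

One cluster per class is essential. On the line, take

$$\mu_-=\pi\,\mathcal N(-1,\sigma^2)+\delta\,\mathcal N(0,R^2),\qquad\mu_+=\pi\,\mathcal N(1,\sigma^2)+2\delta\,\mathcal N(0,R^2),$$

where $2\pi+3\delta=1$. The Bayes error tends to zero with $\sigma$ and $\delta$, uniformly in $R$. Let $\Delta_j$ be the $j$th moment of the first term of $\mu_-$ minus that of $\mu_+$. Choose bounded $h_j$ with $\int u^ih_j(u)\,d\mathcal N(0,1)=\mathbf 1\{i=j\}$ for $0\le i,j\le k$. In $\mu_+$, replace the coefficient $2\delta$ by

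$$\delta+\sum_{j=1}^k\Delta_jR^{-j}h_j(x/R).$$

For large $R$ this function lies in $[0,2\delta]$, and the resulting measure matches all of $\mu_-$ up to degree $k$. So with two Gaussians per class, $s_k/\beta$ is unbounded for every $k$.

Our guarantee also has a finite-sample form. Drop the term $\frac12\|\mathbf w\|^2$ from (P), which leaves a linear program, and reset the threshold as before. The expected optimal training loss per example is at most $2s_k$. Under the hypotheses of Theorem 7, the proof of Lemma 3 and the usual VC bound then give expected error at most

$$(1+\varepsilon)\beta_m+O\Big(\sqrt{\tbinom{n+k}{k}\big/\,l}\Big).$$

No margin or condition number appears. For fixed $m$ and $k$ the program has size polynomial in $n$ and $l$, although the degrees required are far too large for practical use.

Finally, Theorem 6 applies to the moment problem. Taking $\nu_\pm=\mu_\pm$ shows that two log-concave probability measures on $\mathbb R^m$ with the same moments up to degree $k$ are within $Km^9/\log^2k$ in total variation, provided $\log k\ge Km^5$. By Lemma 4, the order in $k$ is sharp. We have not optimized the powers of the dimension, and the correct exponent between $1/3$ and $5$ in Corollary 8 remains open.

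## A Proof of Theorem 6

Write $L=\log k$. We assume $L\ge Km^5$ with $K$ sufficiently large. In particular, $m\log L$ is much smaller than $L$, and fixed powers of $L$ are much smaller than fixed positive powers of $k$. Let $B$ be the Euclidean unit ball, let $\|\cdot\|_p$ be the $L^p$ norm of a random variable, and let $y$ range over $\{+,-\}$. Fix a degenerate pair $\nu_\pm$ of mass $s$.

We begin with two reductions. Convolving all four measures with the same Gaussian preserves the hypotheses and $s$. As its variance tends to zero, the upper limit of the new Bayes error is at most $\beta$, because the total variation norm is lower semicontinuous under weak convergence. So we may assume that $\mu_y$ has density $e^{-V_y}$, with $V_y$ finite, smooth and convex. Put

$$V=\max(V_+,V_-),\qquad v_y=\max(V_y,0),\qquad\text{so that}\quad\beta=\int e^{-V}.$$

Next, by John's theorem, an affine change of variables places the convex body $\{V\le\min V+1\}$ between $B$ and $mB$. Multiplying all four measures by one constant, we arrange that $\min V=2$. Then

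$$V\ge2,\qquad V\le3\ \text{ on }B,\qquad V(x)\ge\frac{|x|}{2m}. \tag{4}$$

To check the last bound, let $x_0\in mB$ minimize $V$. At distance $2m$ from $x_0$ we have $V\ge3$, so beyond that distance convexity gives $V(x)\ge2+|x-x_0|/(2m)$. Within that distance, $|x|/(2m)<2$.

We may assume $s\ge\beta$. By (4), $\beta\ge e^{-3}\operatorname{vol}B$. Let $X_y$ have distribution $\nu_y/s$. Then $X_+$ and $X_-$ have the same moments up to degree $k$, and

$$\mathbb P\big(|X_y|\le r,\ V_y(X_y)>t\big)\le r^me^{3-t}. \tag{5}$$

**Lemma 9** *For every unit vector $u$ there are affine functions $a_+\le v_+$ and $a_-\le v_-$ with $a_+(x)+a_-(x)=u\cdot x/(2m)$. They satisfy $|a_\pm|\le4$ on $B$.*

PROOF: By (4), the concave function $u\cdot x/(2m)-v_-(x)$ lies below the convex function $v_+$. The separation theorem gives an affine $a_+$ between them, and this determines $a_-$. On $B$ both functions are at most $3$, and their sum is at least $-1/2$. $\square$

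The next lemma shows that the pair is concentrated near the overlap of the classes.

**Lemma 10** *For both $y$,*

*a. $\mathbb P(v_y(X_y)>t)\le2e^{-t/(3m)}$ for $t\ge L$;*

*b. $\||X_y|\|_p\le Lp$ for $1\le p\le k/2$.*

PROOF: Let $M_p=\max_y\|v_y(X_y)\|_p$. Apply Lemma 9 to $u$ and to $-u$, obtaining $a_\pm$ and $a_\pm'$. The affine function

$$A=a_++a_+'=-(a_-+a_-')$$

satisfies $A^+\le2v_+$ and $A^-\le2v_-$. For odd $p$ with $3\le p\le k$, the identity $\mathbb EA(X_+)^p=\mathbb EA(X_-)^p$ rearranges to

$$\mathbb EA^-(X_+)^p+\mathbb EA^+(X_-)^p=\mathbb EA^+(X_+)^p+\mathbb EA^-(X_-)^p\le2(2M_p)^p.$$

Since $a_+\le v_+$ and $a_+=A-a_+'\ge-A^--v_+$, we get $\|a_+(X_+)\|_p\le5M_p$. In the same way, $\|a_-(X_-)\|_p\le5M_p$. The exponent $p-1$ is even, so the $L^{p-1}$ norm of an affine function is the same under $X_+$ and $X_-$. Hence $\|u\cdot X_y\|_{p-1}\le20mM_p$. Summing over coordinates,

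$$\||X_y|\|_{p-1}\le20m^2M_p. \tag{6}$$

Let $\rho=\max(2,\||X_\pm|\|_2)$, which is finite. Use Markov's inequality and (5) with $r=\rho e^{t/(3m)}$. For $t\ge t_0:=9+3m\log\rho$,

$$\mathbb P(v_y(X_y)>t)\le e^{-2t/(3m)}+\rho^me^{3-2t/3}\le2e^{-t/(3m)}.$$

It follows that $M_p\lesssim m(p+\log\rho)$. Taking $p=3$ in (6) gives $\rho\lesssim m^3\log\rho$, so $\rho\lesssim m^6$ and $t_0\lesssim m^2$. This proves (a).

We now have $M_p\lesssim m^2p$. For $1\le p\le k/2$, apply (6) with an odd exponent between $p+1$ and $p+3$. This gives $\||X_y|\|_p\lesssim m^4p$, which proves (b). $\square$

We next choose coordinates adapted to the steep parts of the densities. Let $\mathcal G$ be the set of vectors $g$ with $|g|\le L^3$ such that, for at least one $y$,

$$g\cdot x\le v_y(x)+L^5\quad\text{for all }x.$$

This set is compact. It contains the gradients of the functions $a_\pm$ of Lemma 9. Therefore

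$$u/(2m)\in\mathcal G+\mathcal G\quad\text{for every unit vector }u. \tag{7}$$

**Lemma 11** *Let $\eta=L^{-2}$. For every $x$ with $|x|\le L^2$ there are a class $y$ and an affine function $\lambda\le v_y$ such that $\nabla\lambda\in\mathcal G$ and*

$$\lambda(x)\ge\min\Big\{V\Big(\frac x{1+\eta}\Big)-\eta,\ L\Big\}>1.$$

PROOF: Put $x'=x/(1+\eta)$ and choose $y$ with $V_y(x')=V(x')$. Let $\tau$ be the tangent affine function of $V_y$ at $x'$, with gradient $\gamma$. Since $\tau\le3$ on $B$, we have $\tau(0)\le3-|\gamma|$. Hence $\gamma\cdot x'=V(x')-\tau(0)\ge|\gamma|-1$, and

$$\tau(x)\ge V(x')+\eta(|\gamma|-1).$$

If $|\gamma|\le L^3$, take $\lambda=\tau$. Otherwise take $\lambda=(L^3/|\gamma|)\tau$, for which $\lambda(x)\ge\eta L^3=L$. In both cases the stated bound holds, and $\lambda\le v_y$ because $v_y\ge\max(\tau,0)$. For every $z$,

$$\nabla\lambda\cdot z=\lambda(z)-\lambda(x)+\nabla\lambda\cdot x\le v_y(z)+L^5,$$

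so $\nabla\lambda\in\mathcal G$. $\square$

By (7), $\mathcal G$ spans $\mathbb R^m$. Choose $g_1,\dots,g_m\in\mathcal G$ to maximize the absolute value of their determinant. By Cramer's rule,

$$\text{every }g\in\mathcal G\text{ equals }\textstyle\sum_jt_jg_j\text{ with all }|t_j|\le1. \tag{8}$$

Let $Z_y$ be the random vector with coordinates $Z_{y,j}=g_j\cdot X_y-L^5-L$, and put $W=L^6$. The moments of $Z_+$ and $Z_-$ agree up to degree $k$. Lemma 10(b) gives

$$\|Z_{y,j}\|_p\le Wp\qquad(1\le p\le k/2). \tag{9}$$

Each coordinate has a much lighter upper tail under one of the classes. We show that the other class inherits it.

**Lemma 12** *For both $y$, all $j$, and $0\le t\le\sqrt k$,*

$$\mathbb P(|Z_{y,j}|>t)\le3e^{-t/(3W)},\qquad\mathbb P(Z_{y,j}>t)\le23e^{-t/(12m)}.$$

PROOF: The first bound is trivial for $t<3W$. Otherwise it follows from (9) and Markov's inequality with $p=t/(3W)$.

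For the second, let $\theta=1/(6m)$. By Lemma 10(a) and the definition of $\mathcal G$, one of the variables $Z_{\pm,j}$, call it $U$, satisfies $\mathbb P(U>t)\le2e^{-2\theta t}$ for all $t\ge0$. Thus $\mathbb Ee^{\theta U^+}\le3$. Call the other variable $U'$.

Fix $0<t\le\sqrt k$. Let $N$ be the least even integer that is at least $2\theta^2Wt$, and put $D=2WN$. Then $N\le k/2$ and $t\le D$. Let $Q(u)$ be the Chebyshev polynomial of degree $N$ evaluated at $1+u/D$. We have the following bounds.

- For $u<-2D$, $\ 1\le Q(u)\le(2|u|/D)^N$.
- For $-2D\le u\le0$, $\ |Q(u)|\le1$.
- For $u\ge0$, $\ 1\le Q(u)\le e^{N\sqrt{2u/D}}\le e^{\theta u+N/(4\theta W)}\le e^{\theta u+\theta t/2+1}$.
- For $u\ge t$, $\ Q(u)\ge\frac12e^{N\sqrt{t/D}}\ge\frac12e^{\theta t}$.

The last two use $\operatorname{arccosh}(1+v)\le\sqrt{2v}$ for $v\ge0$, and $\operatorname{arccosh}(1+v)\ge\sqrt v$ for $0\le v\le1$.

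By (9), $\mathbb E(2|U|/D)^N\le1$. Hence $\mathbb EQ(U')=\mathbb EQ(U)\le2+3e^{\theta t/2+1}$. Markov's inequality for the nonnegative variable $Q(U')+1$ gives $\mathbb P(U'>t)\le23e^{-\theta t/2}$. $\square$

**Lemma 13** *Let $T=L/(2000m^3)$. On $[-T,T]^m$, the characteristic functions of $Z_+$ and $Z_-$ differ by at most $50\exp(-k^{1/4})$.*

PROOF: Let $\mathcal E_y$ be the event that all coordinates of $Z_y$ lie in $[-\sqrt k,\sqrt k]$. Its complement has probability at most $q:=3me^{-\sqrt k/(3W)}$. Integrating the tails in Lemma 12 gives

$$\mathbb E\big[e^{|Z_{y,j}|/(6W)};\mathcal E_y\big]\le4,\qquad\mathbb E\big[e^{Z_{y,j}^+/(24m)};\mathcal E_y\big]\le24. \tag{10}$$

Consider the entire function

$$F(\zeta)=\mathbb E[e^{\zeta\cdot Z_+};\mathcal E_+]-\mathbb E[e^{\zeta\cdot Z_-};\mathcal E_-],\qquad\zeta\in\mathbb C^m.$$

Put $\alpha=1/(12mW)$ and $\alpha'=1/(24m^2)$, so that $\alpha\le\alpha'$. Let $\Sigma$ be the strip $-\alpha\le\operatorname{Re}z\le\alpha'$. By convexity, $|e^{\zeta\cdot Z_y}|\le\frac1m\sum_je^{m(\operatorname{Re}\zeta_j)Z_{y,j}}$. So (10) shows that $|F|\le48$ on $\Sigma^m$.

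We claim that $F$ is very small when all $|\zeta_j|\le\alpha$. Write $S_y=\zeta\cdot Z_y$ and $N=\lfloor k/4\rfloor$. By (9), $\|S_y\|_p\le p/12$ for $1\le p\le k/2$. Therefore

$$\|S_y^j\|_2/j!\le(e/6)^j\le2^{-j}\qquad(0\le j\le N).$$

By (10), $\mathbb E[e^{2|S_y|};\mathcal E_y]\le4$. Expand the exponentials in $F$ to order $N-1$, with remainder at most $|S_y|^Ne^{|S_y|}/N!$. The polynomial terms would cancel without the restriction to $\mathcal E_y$. Applying the Cauchy–Schwarz inequality to the excluded parts and to the remainders, we obtain

$$|F(\zeta)|\le4\sqrt q+4\cdot2^{-N}\le\exp(-k^{1/3}). \tag{11}$$

It remains to carry this bound along the imaginary axis. With $\kappa=\pi/(2(\alpha+\alpha'))$, the function

$$\psi(z)=\frac{\sin\kappa z}{\sin\kappa(z+2\alpha)}$$

maps the interior of $\Sigma$ conformally onto the unit disc, with $\psi(0)=0$. Indeed, it is a Cayley transform of $e^{2i\kappa(z+\alpha)}$. We have $\sin2\kappa\alpha\ge2\alpha$ and $2\kappa\le76m^2$. So for real $\xi$ with $|\xi|\le T$,

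$$1-|\psi(i\xi)|^2=\frac{\sin^22\kappa\alpha}{\sinh^2\kappa\xi+\sin^22\kappa\alpha}\ge4\vartheta,\qquad\vartheta:=\alpha^2e^{-76m^2T}.$$

Koebe's quarter theorem gives $|(\psi^{-1})'(0)|\le4\alpha$. The growth theorem then shows that $|\psi(z)|\le e^{-2}$ implies $|z|\le\alpha$.

Suppose $G$ is holomorphic on $\Sigma$, with $|G|\le1$ on $\Sigma$ and $|G|\le e^{-H}$ for $|z|\le\alpha$, where $H>0$. Hadamard's three circles theorem, applied to $G\circ\psi^{-1}$, gives

$$|G(i\xi)|\le\exp\big(-H(1-|\psi(i\xi)|^2)/4\big)\le e^{-\vartheta H}\qquad(|\xi|\le T).$$

Apply this to $F/48$ in each coordinate in turn, starting from (11). For $\xi\in[-T,T]^m$ we get $|F(i\xi)|\le48\exp(-\vartheta^mk^{1/3})$. Both $\alpha^{2m}$ and $e^{-76m^3T}$ are at least $k^{-1/24}$, so $\vartheta^mk^{1/3}\ge k^{1/4}$. Removing the restrictions to $\mathcal E_\pm$ costs at most $2q\le2\exp(-k^{1/4})$. $\square$

PROOF OF THEOREM 6: We smooth both members of the pair with the same noise. The smoothed measures nearly coincide, and their minimum is bounded in terms of $e^{-V}$.

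Let $Y$ be independent of $X_\pm$, with independent coordinates of density proportional to $(\sin(Tu/4)/u)^4$. Each coordinate is symmetric, has variance $12/T^2$, and has characteristic function supported in $[-T,T]$. By Lemma 13 and Fourier inversion, the densities of $Z_++Y$ and $Z_-+Y$ differ everywhere by at most $50T^m\exp(-k^{1/4})$. Integrate this over $[-k,k]^m$. By (9), the probability outside that cube is $O(mW/k)$. So the two distributions are within $L^{-2}$ in total variation.

Let $Y'$ be $Y$ conditioned on all coordinates lying in $[-1/m,1/m]$. This changes the distribution by at most $12m^3/T^2$ in total variation. The coordinates stay independent and symmetric, and their variances do not increase. Define $\bar Y\in\mathbb R^m$ by $g_j\cdot\bar Y=Y_j'$. By (8), every $g\in\mathcal G$ satisfies

$$|g\cdot\bar Y|\le1,\qquad\mathbb Ee^{g\cdot\bar Y}=\mathbb E\cosh(g\cdot\bar Y)\le1+\frac{12m}{T^2}. \tag{12}$$

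By (7), it follows that $|\bar Y|\le4m$.

Let $h_y$ be the density of $X_y+\bar Y$. An invertible affine map preserves total variation, so $h_+$ and $h_-$ are within $O(m^3/T^2)$ of each other in that distance. By Lemma 10(b) with $p=2$, each puts mass $O(L^{-2})$ outside $L^2B$. Hence

$$\int_{L^2B}\min(h_+,h_-)\ge1-O(m^3/T^2). \tag{13}$$

Now fix $x\in L^2B$, and take $y$ and $\lambda$ from Lemma 11. Since $\lambda(x)>1$, (12) gives $\lambda(x-\bar Y)>0$. At the point $x-\bar Y$ we therefore have $V_y=v_y\ge\lambda$. Because $\nu_y\le\mu_y$,

$$s\,h_y(x)\le\mathbb Ee^{-V_y(x-\bar Y)}\le e^{-\lambda(x)}\,\mathbb Ee^{\nabla\lambda\cdot\bar Y}\le\Big(1+\frac{12m}{T^2}\Big)\Big(e^{\eta-V(x/(1+\eta))}+e^{-L}\Big).$$

The right side does not depend on $y$. Integrating over $L^2B$ and using $\operatorname{vol}B\le e^3\beta$, we get

$$s\int_{L^2B}\min(h_+,h_-)\le\Big(1+\frac{12m}{T^2}\Big)\Big(e^\eta(1+\eta)^m+L^{2m}e^{3-L}\Big)\beta\le\big(1+O(m/T^2)\big)\beta.$$

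The quantity $m^3/T^2=O(m^9/L^2)$ is small, because $L\ge Km^5$. Comparing with (13) gives $s\le(1+O(m^9/L^2))\beta$, and the theorem follows on taking $K$ large enough. $\square$
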